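# THE FAILURE WINDOW OF BLOCK SUBSPACE PURSUIT FOR LONG BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract–** Block Subspace Pursuit (BSP) seeks $K$ nonzero blocks among $M$ blocks of length $d$ by solving least-squares problems on $2K$ blocks. These problems are square when there are $2Kd$ measurements. We determine, up to constants, how far from this number one must stay. Take $2Kd+m$ noiseless standard Gaussian measurements, put $\ell=\log(eM/K)$, and let $d\to\infty$ with $K$, $M\ge 2K$ and $m$ fixed. If $m\ge 200K\sqrt{\ell}$, any signal chosen independently of the matrix is recovered with limiting probability at least $1-5e^{-K}$. The same holds for $m\le-200K\sqrt\ell$, with the Moore–Penrose inverse, for signals of dynamic range $o(d^{3/2})$. Conversely, when $K$ and $M/K$ exceed an absolute constant, one signal of dynamic range $\Theta(d)$ is recovered with limiting probability at most $Ce^{-cK}$ whenever $|m|\le cK\sqrt\ell$. In this limit BSP therefore has a failure window of width $\Theta(K\sqrt\ell)$, and discarding measurements can turn failure into success.

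**Keywords–** Subspace pursuit, block sparsity, Gaussian measurements, double descent, noise sensitivity

## 1. INTRODUCTION

Compressed sensing seeks a sparse vector $x$ from a short measurement vector $y=Dx$. We consider vectors made of $M$ blocks of length $d$, at most $K$ of them nonzero, and matrices $D$ with $L$ rows. Standard methods for this model include mixed $l_2/l_1$ minimization [2] and block orthogonal matching pursuit [3]. Kamali et al. [1] introduced BSP, a block form of Subspace Pursuit (SP) [4]. Each iteration joins $K$ new blocks to the current $K$, solves least squares on the union, and prunes it back to $K$ blocks.

The published guarantees for BSP and its closest relatives rest on the restricted isometry property (RIP). In [1], recovery is proved when the block RIP constant of order $3K$ is below $0.1672$. For SP the bound was raised to $0.4859$ in [5], and a projected block variant is analyzed in [6]. For Gaussian matrices, such conditions require a large multiple of $Kd$ measurements [7]. Cartis and Thompson [8] obtained better bounds for iterative hard thresholding by fixing the signal, using exact least-squares distributions, and taking a union bound over supports. They name this union bound as an obstacle to further progress.

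More is known for other methods. About $2Kd$ Gaussian measurements suffice for $l_2/l_1$ recovery of a fixed signal when $d\gg\log M$ [9]. Message passing with James–Stein shrinkage approaches $Kd$ for long blocks [10], and its analogue for multiple measurement vectors also approaches the oracle limit [11].

The experiments in [1] increase $K$ until $2Kd=L$ and record a "critical block sparsity" at which recovery starts to fail. At the last point of that sweep, the least-squares problem inside BSP is square. How close to this point can BSP work, and what happens beyond it?

We answer this for Gaussian matrices, as $d\to\infty$ with $K$, $M$ and $m=L-2Kd$ fixed. Put $\ell=\log(eM/K)$. In the worst case, the identification step leaves a fraction of order $\sqrt{\ell/d}$ of the missing energy. Pruning can then multiply that energy by a factor of order $K\sqrt d/|m|$. The block length cancels, which suggests a transition at $|m|\asymp K\sqrt\ell$. Theorem 1 proves this for large $K$ and $M/K$, with a restriction on the dynamic range when $m<0$.

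The difficulty is that BSP chooses its least-squares problems adaptively. A union bound over them would cost another factor $\sqrt\ell$ and would give no converse. We show instead that the least-squares noise on any one set of $2K$ blocks is asymptotically independent of all the other selections that BSP can make (Theorem 2).

The blow-up of least squares at a square matrix is the familiar double descent peak [12]. Separating stable from sensitive statistics by resampling goes back to [13], and resampling was applied to eigenvectors in [14]. Pairs of overlapping, nearly square Gaussian submatrices are studied in [15]. We have found neither Theorem 2 nor the failure window in the literature.

Section 2 fixes the model and Section 3 describes BSP in terms of scores. Section 4 contains the theorems and their proofs. Section 5 gives consequences and limitations, and Section 6 concludes.

## 2. BLOCK SPARSITY AND GAUSSIAN SAMPLING

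### a) Block sparsity

Write $x[j]\in\mathbb R^d$ for block $j$ and $a_j=\|x[j]\|$. The support $T=\{j:a_j>0\}$ satisfies $1\le|T|\le K$. For a set $I$ of blocks, $x_I$ and $D_I$ denote the corresponding entries and columns.

**Definition 1. (Missed energy and dynamic range)**
$$E(I)=\sum_{j\in T\setminus I}a_j^2,\qquad \kappa(x)=\frac{\|x\|^2}{\min_{j\in T}a_j^2}.$$

**Lemma 1. (Halving sequences)** If $E(I_1),\dots,E(I_k)$ are positive and each is at most half its predecessor, then $k<2K$.

**Proof:** See Appendix A.

### b) Gaussian sampling

Fix integers $K\ge1$, $M\ge2K$ and $m$, and put
$$n=2Kd,\qquad L=n+m,\qquad \ell=\log(eM/K).$$
The matrix $D\in\mathbb R^{L\times Md}$ has independent $N(0,1)$ entries. Unlike in the experiments of [1], its columns are not renormalized. The signal is deterministic and may depend on $d$. After permuting blocks and passing to subsequences, we may assume that $T$ does not.

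All limits are as $d\to\infty$. The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability. There are only finitely many sets of blocks, so such estimates hold for all of them at once.

**Definition 2. (Admissibility)** The signals are *admissible* if $m\ge0$, or if $m<0$ and $\kappa(x)=o(d^{3/2})$.

Rotating coordinates within a block changes neither the law of $D$ nor the selections of BSP. We therefore take $x[j]=(a_j,0,\dots,0)^\top$. Call the first column $c_j$ of $D_j$ its *lead column*, and write $D_j^\circ$ for the others. If $T\not\subseteq I$, then
$$y=D_Ix_I+\sqrt{E(I)}\,w_I,\qquad w_I=E(I)^{-1/2}\sum_{j\in T\setminus I}a_jc_j. \tag{1}$$
The vector $w_I$ is standard Gaussian and independent of $D_I$.

For a uniform rotation $O$ of $\mathbb R^k$ we have $\mathbb E\|HOv\|^2=\|H\|_F^2\|v\|^2/k$. Rotational invariance thus gives estimates of the form $\|Hv\|=O_P(\|H\|_F\|v\|/\sqrt k)$, which we cite as *isotropy*. We also use the standard bounds $\|D_j\|=O_P(\sqrt d)$ and $\|D_S^\dagger\|=O_P(d^{-1/2})$ for $|S|=K$ [16]. Throughout, $\dagger$ is the Moore–Penrose inverse.

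**Lemma 2. (Least squares on noise)** Let $A\in\mathbb R^{k_1\times k_2}$ and $w\in\mathbb R^{k_1}$ be independent and standard Gaussian. Then $A^\dagger w$ has a rotation-invariant law, and
$$\|A^\dagger w\|^2\sim\chi^2_{\min(k_1,k_2)}\big/\chi^2_{|k_1-k_2|+1}$$
with independent numerator and denominator. If $k_1-k_2$ is fixed and $k_2\to\infty$, then $\|A^\dagger\|_F^2=O_P(k_2)$.

**Proof:** See Appendix A.

## 3. THE BSP ALGORITHM

For $|S|\in\{0,K\}$, let $r_S=y-D_SD_S^\dagger y$, with $r_\emptyset=y$. Let $J(S)$ consist of the $K$ indices $j\notin S$ with the largest $\|D_j^\top r_S\|$. For $|U|=2K$, let $\Lambda(U)$ consist of the $K$ indices $j\in U$ with the largest $\|(D_U^\dagger y)[j]\|$.

**Algorithm 1. BSP [1]**

*Initialize:* $T^0=J(\emptyset)$.

*Iteration* $l=1,2,\dots$:

1. Identification: $U^l=T^{l-1}\cup J(T^{l-1})$.
2. Pruning: $T^l=\Lambda(U^l)$.
3. If $\|r_{T^l}\|\ge\|r_{T^{l-1}}\|$, stop and return the least-squares fit on $T^{l-1}$.

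Since $D_S^\top r_S=0$, excluding $S$ from $J(S)$ agrees with [1]. For $m<0$, step 2 uses the minimum-norm solution, whereas [1] assumes full column rank. For large $d$, almost surely, the output is $x$ exactly when the returned set contains $T$.

The next two lemmas express each selection as a ranking of "noise plus shift". A hat denotes normalization to unit length.

**Lemma 3. (Identification scores)** Let $|S|\in\{0,K\}$ and $T\not\subseteq S$. For $j\notin S$, put
$$\theta_{S,j}=\frac{\|D_j^\top\hat r_S\|^2-d}{\sqrt{2d}},\qquad \xi_{S,j}=\frac{\|D_j^{\circ\top}\hat r_S\|^2-d}{\sqrt{2d}},\qquad \nu_{S,j}=\frac{(L-|S|d)\,a_j^2}{\sqrt{2d}\,E(S)}.$$
Then $(\xi_{S,j})_{j\notin S}$ converges in law to a standard Gaussian vector, and
$$\theta_{S,j}=\xi_{S,j}+\nu_{S,j}+o_P(1+\nu_{S,j}), \tag{2}$$
$$\|r_S\|^2=(1+o_P(1))\,(L-|S|d)\,E(S). \tag{3}$$

**Proof:** See Appendix B.

**Lemma 4. (Pruning scores)** Let the signals be admissible and let $|U|=2K$. If $T\subseteq U$, then $T\subseteq\Lambda(U)$ with probability tending to one. Otherwise put $e_U=D_U^\dagger w_U$ and, for $j\in U$,
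$$Y_U=\frac n{\|e_U\|^2},\qquad Z_{U,j}=\frac{Y_U\|e_U[j]\|^2-d}{\sqrt{2d}},\qquad \mu_{U,j}=\frac{Y_U\,a_j^2}{\sqrt{2d}\,E(U)}.$$
Then $(Y_U,Z_U)$ converges in law to $(Y,(\zeta_j-\bar\zeta)_{j\in U})$. Here $Y\sim\chi^2_{|m|+1}$ and the $\zeta_j\sim N(0,1)$ are all independent, and $\bar\zeta$ is the average of the $\zeta_j$. Moreover,
$$\frac{Y_U\|(D_U^\dagger y)[j]\|^2/E(U)-d}{\sqrt{2d}}=Z_{U,j}+\mu_{U,j}+o_P(1+\mu_{U,j}). \tag{4}$$

**Proof:** See Appendix C.

The set $J(S)$ consists of the indices of the $K$ largest scores (2), and $\Lambda(U)$ of those of the $K$ largest scores (4).

## 4. ANALYSIS OF BSP NEAR $L=2Kd$

**Theorem 1.** Fix $K$, $M\ge2K$ and $m\in\mathbb Z$. Let $p_d$ be the probability that BSP recovers $x$ from $L=2Kd+m$ standard Gaussian measurements.

**(a)** If $|m|\ge200K\sqrt\ell$, then $\liminf_{d\to\infty} p_d\ge1-5e^{-K}$ for every admissible sequence of signals.

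**(b)** There are absolute constants $c,C>0$ with the following property. If $K\ge C$ and $M\ge CK$, there is a sequence of signals with $\kappa(x)=\Theta(d)$, not depending on $m$, such that $\limsup_{d\to\infty} p_d\le Ce^{-cK}$ whenever $|m|\le cK\sqrt\ell$.

**(c)** If $\kappa(x)=o(d)$, then $p_d\to1$ for every $m$.

The signals in (b) are admissible for every $m$. By (c), their dynamic range has the smallest possible order. The proof uses two further theorems.

**Theorem 2.** Let the signals be admissible, and fix $U$ with $|U|=2K$ and $T\not\subseteq U$. Let $\mathcal E$ be an event determined by the selections
$$J(S)\quad(|S|\in\{0,K\},\ T\not\subseteq S),\qquad \Lambda(W)\quad(|W|=2K,\ T\not\subseteq W,\ W\ne U). \tag{5}$$
Let $\mathcal B$ be a Borel set that has probability $\pi$ and a null boundary under the limit law of Lemma 4. Then
$$\mathbb P\big(\mathcal E,\ (Y_U,Z_U)\in\mathcal B\big)=\pi\,\mathbb P(\mathcal E)+o(1).$$

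**Proof:** We resample a small part of $D$ in a way that preserves all the selections (5) but renews $(Y_U,Z_U)$.

*Stage 1: the resampling.* Fix $j_0\in U$ and an integer $R>|m|$. Let $F$ consist of columns $2,\dots,R+1$ of block $j_0$, and let $B$ consist of the other $n-R$ columns of $D_U$. The space $V=\operatorname{range}(B)^\perp$ has dimension $R+m$. Let $P_V$ be the projector onto it. With an independent copy $F^*$ of $F$, put
$$\Delta_0=P_V(F^*-F),\qquad F'=F+\Delta_0,$$
and obtain $D'$ by replacing $F$ with $F'$. Primes will denote quantities computed from $D'$.

Let $\mathcal G$ be generated by the columns outside $F$ and by $F-P_VF$. Given $\mathcal G$, the matrices $D$ and $D'$ are independent and identically distributed. In particular, $(D',V)$ has the law of $(D,V)$. The lead columns are unchanged, and so are $y$ and all $w_I$. Also $\|\Delta_0\|=O_P(1)$.

Call the last $d-R-1$ columns of a block *spare*. Fix $i\in U$ and condition on everything except the spare columns of block $i$. Then $V$ is a uniform subspace of dimension $R+m$ in a space of dimension $d-1+m$. Hence
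$$\|P_VH\|_F=O_P\big(\|H\|_F/\sqrt d\big) \tag{6}$$
for any matrix or vector $H$ computed from $D$ without those spare columns. The same holds with $D'$ in place of $D$.

*Stage 2: the selections (5) are preserved.* First consider $J(S)$. Write
$$A=D_S,\qquad A'=A+\Delta,\qquad b=A^\dagger w_S,\qquad \rho=w_S-Ab.$$
Here $\Delta$ is either zero or $\Delta_0$ padded with zero columns. From $A^\top\rho=0$ we obtain
$$\rho'-\rho=-A'^{\dagger\top}\Delta^\top\rho-(I-A'A'^\dagger)\Delta b.$$
Some block of $U$ lies outside $S$, so (6) gives $\|P_V\rho\|=O_P(1)$. By Lemma 2, each coordinate of $b$ is $O_P(d^{-1/2})$. Thus $\|\rho'-\rho\|=O_P(d^{-1/2})$. Since $\|\rho\|$ is of order $\sqrt d$, the unit residuals differ by $O_P(1/d)$. Therefore, for $j\notin S$,
$$\|D_j'^\top\hat\rho'-D_j^\top\hat\rho\|\le\|D_j'\|\,\|\hat\rho'-\hat\rho\|+\|\Delta_0\|\,\|P_V\hat\rho\|=O_P(d^{-1/2}).$$
As $\|D_j^\top\hat\rho\|=O_P(\sqrt d)$, it follows that $\theta'_{S,j}-\theta_{S,j}=o_P(1)$.

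Next consider $\Lambda(W)$. Nothing changes unless $j_0\in W$. In that case write $A=D_W$ and $A'=A+\Delta_0\iota^\top$, where $\iota\in\mathbb R^{n\times R}$ selects the coordinates of $F$. Put
$$e=A^\dagger w_W,\qquad \rho=w_W-Ae,\qquad h=A^{\dagger\top}e,\qquad N'=I-A'^\dagger A'.$$
Wedin's identity for the difference of two pseudoinverses [18] gives
$$e'-e=-(A'^\dagger P_V)\Delta_0(\iota^\top e)+A'^\dagger(A'^{\dagger\top}\iota)\Delta_0^\top(P_V\rho)+(N'\iota)\Delta_0^\top(P_Vh). \tag{7}$$
By Lemma 2, both $\|e\|$ and $\|A^\dagger\|_F$ are $O_P(\sqrt d)$, and likewise for their primed versions. Hence $\|h\|=O_P(d)$. Also $\|\rho\|=O_P(1)$ and $\|N'\|_F^2\le|m|$. Isotropy now gives
$$\|\iota^\top e\|=O_P(1),\qquad\|A'^{\dagger\top}\iota\|=O_P(1),\qquad\|N'\iota\|=O_P(d^{-1/2}).$$
Some block of $U$ lies outside $W$, so (6) gives
$$\|A'^\dagger P_V\|=O_P(1),\qquad\|P_V\rho\|=O_P(d^{-1/2}),\qquad\|P_Vh\|=O_P(\sqrt d).$$
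Each term of (7) is therefore $O_P(1)$. Thus $\|e'-e\|=O_P(1)$, and $Y'_W/Y_W\to1$ in probability.

The block energies need a finer estimate. Let $\Pi$ be the projector onto block $j$ minus $I/(2K)$, so that $Z_{W,j}=Y_W\,e^\top\Pi e/\sqrt{2d}$. Decompose
$$f=\Pi e'=\alpha e'+f^\perp,\qquad f^\perp\perp e'.$$
Lemma 4 gives $\alpha=O_P(d^{-1/2})$, and $\|f^\perp\|\le\|e'\|=O_P(\sqrt d)$. Given $e'$, the law of $A'$ is invariant under right rotations that fix $e'$. Applying isotropy to $f^\perp$, and using $N'e'=0$, we get
$$\|A'^{\dagger\top}f\|=O_P(\sqrt d),\qquad\|N'f\|=O_P(1).$$
By (6), also $\|P_VA'^{\dagger\top}f\|=O_P(1)$. So the inner product of $f$ with each term of (7) is $O_P(1)$, and
$$e'^\top\Pi e'-e^\top\Pi e=2\langle f,e'-e\rangle-(e'-e)^\top\Pi(e'-e)=O_P(1).$$
Hence $Z'_{W,j}-Z_{W,j}=o_P(1)$. The scores (4) for $D$ and $D'$ therefore differ by $o_P(1+\mu_{W,j})$.

Now pass to a subsequence along which all the deterministic numbers $\nu_{S,j}$ and $\mu_{W,j}/Y_W$ converge in $[0,\infty]$. In any one selection, the indices with an infinite limit lie in $T$, so there are at most $K$ of them. With probability tending to one, they are selected for both $D$ and $D'$. The remaining scores change by $o_P(1)$, and they converge in law to a vector that almost surely has no ties. Every subsequence has such a further subsequence, so all selections (5) agree with probability tending to one.

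This holds for every fixed $R$. It therefore holds for some $R=R(d)\to\infty$ with $R\le d^{1/4}$, which we use from now on.

*Stage 3: the noise on $U$ is renewed.* Let $\omega$, $G$ and $G'$ be the coordinates of $P_Vw_U$, $P_VF$ and $P_VF^*$ in an orthonormal basis of $V$ determined by $B$. Put
$$\Gamma=B^\dagger[w_U,\ F]=B^\dagger[w_U,\ F'].$$
Then $\Gamma,\omega,G,G'$ are independent, and the last three are standard Gaussian.

Split $e_U$ into its parts $e_B$ and $e_F$. Minimizing first over the $B$-coordinates shows that $e_B=\Gamma(1,-e_F)$ and that $e_F$ minimizes $\|\omega-Gs\|$ over $s\in\mathbb R^R$. When $m<0$, it is the minimizer with the least value of $\|s\|^2+\|\Gamma(1,-s)\|^2$.

For each fixed unit vector $v\in\mathbb R^{R+1}$, Lemma 2 gives
$$\|\Gamma v\|^2\sim\chi^2_{n-R}/\chi^2_{R+m+1}.$$
By polarization,
$$\|\Gamma v\|^2=(1+o_P(1))\frac nR\|v\|^2 \tag{8}$$
uniformly on any subspace of bounded dimension that is independent of $\Gamma$.

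Put $t=G^\dagger\omega$ and $t'=G'^\dagger\omega$. We apply (8) to the span of $(1,0)$, $(0,t)$, $(0,t')$, $\{0\}\times\ker G$ and $\{0\}\times\ker G'$. Its dimension is at most $3+2|m|$.

By Lemma 2, $\|t\|^2$ is of order $R$ in probability. If $m\ge0$, then $e_F=t$. If $m<0$, then $e_F-t$ lies in $\ker G$, which is orthogonal to $t$. In that case (8) and minimality give $\|e_F-t\|=o_P(\|t\|)$. In both cases, since $\|\omega\|^2=(1+o_P(1))R$,
$$Y_U=(1+o_P(1))\|G^\dagger\hat\omega\|^{-2},\qquad Y'_U=(1+o_P(1))\|G'^\dagger\hat\omega\|^{-2}.$$
The two norms on the right are independent, because they are independent given $\omega$ and their conditional laws do not depend on $\omega$.

Given $t$, the direction of $t'$ is uniform, so the cosine between $t$ and $t'$ is $o_P(1)$. By (8), so is the cosine between $e_B$ and $e_B'$.

Right rotations of $B$ rotate $e_B$ and $e_B'$ together and leave $e_F$ and $e'_F$ unchanged. Given $e_F$, $e'_F$ and the Gram matrix of $(e_B,e_B')$, this pair is therefore uniformly rotated. As its cosine tends to zero, the bivariate central limit theorem makes the two vectors of standardized block energies asymptotically independent, of each other and of the conditioning. The $F$-coordinates are negligible, since there are $R=o(\sqrt d)$ of them and their energy is $O_P(R)$. We conclude that $(Y_U,Z_U)$ and $(Y_U',Z_U')$ converge jointly to two independent copies of the limit in Lemma 4.

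*Stage 4: conclusion.* Let $X$ be the indicator of $(Y_U,Z_U)\in\mathcal B$. By Stage 3,
$$\mathbb E\big[\mathbb E(X\mid\mathcal G)^2\big]=\mathbb E[XX']\to\pi^2.$$
Since $\mathbb EX\to\pi$, it follows that $\mathbb E(X\mid\mathcal G)\to\pi$ in $L^2$. By Stage 2 and conditional independence,
$$\mathbb E[1_{\mathcal E}X]=\mathbb E[1_{\mathcal E'}X]+o(1)=\mathbb E\big[\mathbb P(\mathcal E\mid\mathcal G)\,\mathbb E(X\mid\mathcal G)\big]+o(1)=\pi\,\mathbb P(\mathcal E)+o(1).\qquad\blacksquare$$

The next theorem bounds the effect of the two steps of an iteration.

**Theorem 3.** Let the signals be admissible. For $S$ as in Lemma 3, let $X_S$ be the maximum of $|\sum_{j\in I}\xi_{S,j}|$ over sets $I$ disjoint from $S$ with $|I|\le K$. Then
$$E(S\cup J(S))\le\big(2X_S+o_P(1)\big)\frac{\sqrt2}{K\sqrt d}\,E(S). \tag{9}$$
If $|U|=2K$ and $T\not\subseteq U$, then
$$E(\Lambda(U))\le\Big(1+\frac{\sqrt{2d}}{Y_U}\Big(\sum_{j\in U}|Z_{U,j}|+o_P(1)\Big)\Big)E(U). \tag{10}$$

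**Proof:** Let $I=T\setminus(S\cup J(S))$. Because $|T|\le K$, the set $J(S)$ contains at least $|I|$ indices outside $T$. These have zero shift and outrank every index of $I$. Summing (2) over $I$ and over $|I|$ of these indices gives
$$\sum_{j\in I}\nu_{S,j}\le2X_S+o_P(1).$$
Since $L-|S|d\ge Kd+m$, this implies (9). The same comparison, with $I=(T\cap U)\setminus\Lambda(U)$ and (4), gives $\sum_{j\in I}\mu_{U,j}\le\sum_j|Z_{U,j}|+o_P(1)$, which is (10). $\blacksquare$

Theorem 1 can now be proved.

**Proof of Theorem 1(a):** There are at most $e^{K\ell}$ sets $S$ of size $K$, and at most $e^{K\ell}$ sets $I$ for each. By Lemma 3 and the Gaussian tail bound,
$$X_S\le3K\sqrt\ell\quad\text{for all such }S\text{ with }T\not\subseteq S, \tag{11}$$
except with limiting probability at most $2e^{2K\ell-4.5K\ell}\le2e^{-K}$.

Call a set $U\not\supseteq T$ *good* if $Y_U>|m|/2$ and $\sum_j|Z_{U,j}|<4K$. We have $\sum_j|\zeta_j-\bar\zeta|\le\sqrt{2K}\,\|\zeta\|$. By Chernoff's bound, a fixed $U$ is bad with limiting probability
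$$\pi\le\mathbb P(\chi^2_{|m|+1}\le|m|/2)+\mathbb P(\chi^2_{2K}\ge8K)\le2e^{-1.6K}.$$

Generate $T^0,U^1,T^1,\dots$ without the stopping test, until one of these sets contains $T$. Let $\mathcal E_U$ be the event that $U$ occurs among $U^1,\dots,U^{2K}$. The first occurrence of $U$ is decided before $\Lambda(U)$ is used, so Theorem 2 applies to $\mathcal E_U$. The probability of meeting a bad set in these iterations is at most
$$\sum_U\pi\,\mathbb P(\mathcal E_U)+o(1)\le4Ke^{-1.6K}+o(1)\le3e^{-K}+o(1).$$

Suppose that (11) holds and that no bad set is met. If $T\not\subseteq U^l$, then (9) and (10) give
$$E(T^l)\le\Big(\frac{96K\sqrt\ell}{|m|}+o_P(1)\Big)E(T^{l-1})\le\big(0.48+o_P(1)\big)E(T^{l-1}).$$
If $T\subseteq U^l$, then $E(T^l)=0$ with probability tending to one, by Lemma 4.

Outside an event of vanishing probability, the missed energy thus at least halves in every iteration. By (3), the residual decreases strictly, so BSP does not stop early. By Lemma 1, $T\subseteq T^l$ for some $l<2K$, and BSP returns $x$. The limiting failure probability is at most $5e^{-K}$. $\blacksquare$

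**Proof of Theorem 1(b):** Let $Q$ be the standard Gaussian tail function, and define $\tau$ by $Q(\tau)=4K/M$. Put $q=\lfloor K/4\rfloor$ and $\varepsilon=1/(K\sqrt{2d})$. If $C$ is large enough, then
$$q\ge K/5,\qquad\tau\ge\sqrt\ell,\qquad Q(\tau/2)\le1/100,\qquad MQ(2\tau)\le K/100.$$
Split a support of size $K$ into four levels.

| Level | Number of blocks | Energy $a_j^2$ | Limit of $\nu_{\emptyset,j}$ |
|---|---|---|---|
| $\mathcal H_0$ | $K-3q$ | $1/(K-3q)$ | $\infty$ |
| $\mathcal H_1$ | $q$ | $4\tau\varepsilon$ | $4\tau$ |
| $\mathcal H_2$ | $q$ | $\tau\varepsilon/2$ | $\tau/2$ |
| $\mathcal H_3$ | $q$ | $q\tau^2\varepsilon^2/4$ | $0$ |

Then $\|x\|\to1$ and $\kappa(x)=\Theta(d)$. Call an event *likely* if its limiting probability is at least $1-C'e^{-c'K}$ for absolute constants $c',C'>0$. We show that the first iteration is likely to increase the residual.

*Initialization.* In the limit, the scores outside $\mathcal H_0$ are independent unit-variance Gaussians. Their means are as in the table, and zero outside $T$. By Chernoff's bound, the following are likely:

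- At least $K$ scores outside $T$ exceed $\tau$, and at most $q/2$ of them exceed $2\tau$.
- At most $q/20$ scores in $\mathcal H_2\cup\mathcal H_3$ exceed $\tau$.
- All scores in $\mathcal H_0$, and all but at most $q/20$ in $\mathcal H_1$, exceed $2\tau$.

Then every selected score exceeds $\tau$. Fewer than $K$ scores exceed $2\tau$, so all of those are selected. Hence $T^0$ is a set $S$ that contains $\mathcal H_0$, omits at most $q/20$ blocks of $\mathcal H_1$, and contains at most $q/20$ blocks of $\mathcal H_2\cup\mathcal H_3$. For any such $S$ and large $d$,
$$\tfrac14q\tau\varepsilon\le E(S)\le\tfrac34q\tau\varepsilon. \tag{12}$$

*Identification.* Fix such an $S$, and condition on $D_S$ and all lead columns. This fixes $y$, $r_S$ and the initial scores of the blocks in $S$. The pairs $(D_j^{\circ\top}\hat y,\ D_j^{\circ\top}\hat r_S)$, $j\notin S$, are then independent. Each consists of $d-1$ independent pairs of standard Gaussians with correlation
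$$\langle\hat y,\hat r_S\rangle=\|r_S\|/\|y\|=o_P(1).$$
By the bivariate central limit theorem, $(\xi_{S,j})_{j\notin S}$ is asymptotically independent of all the initial scores. These have no ties in the limit outside $\mathcal H_0$, so it is asymptotically independent of the event $T^0=S$.

For $j\in\mathcal H_3\setminus S$, (12) gives
$$\nu_{S,j}=(1+o(1))\frac{a_j^2}{2\varepsilon E(S)}\le\frac\tau2+o(1).$$
It is thus likely that at least $K$ scores outside $S\cup T$ exceed $\tau$, while at most $q/20$ scores in $\mathcal H_3\setminus S$ do. Summing over $S$, it is likely that $U^1$ omits at least $q/2$ blocks of $\mathcal H_3$.

*Pruning.* Fix a set $U$ with this property, so that $E(U)\ge q^2\tau^2\varepsilon^2/8$. For $j\in\mathcal H_1\cap U$,
$$\mu_{U,j}=\frac{K\varepsilon\,Y_Ua_j^2}{E(U)}\le\frac{32K\,Y_U}{q^2\tau}\le\frac{800\,Y_U}{K\tau}. \tag{13}$$
Let $Z_{(K)}$ be the $K$th largest entry of $Z_U$. Consider the following event, which depends only on $(Y_U,Z_U)$:

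- $Y_U<K\tau/8000$;
- at least $q/4$ indices $j\in\mathcal H_1$ either lie outside $U$ or satisfy $Z_{U,j}<Z_{(K)}-0.15$.

This event is likely. For small $c$ and large $C$ we have $|m|+1\le K\tau/16000$, so Chernoff's bound gives the first condition. For the second, note that $Q(-0.2)>0.57$ and $Q(0.4)>0.34$. It is therefore likely that at least $K$ of the $2K$ variables $\zeta_j$ exceed $-0.2$, and that at least $q/4$ indices of $\mathcal H_1$ lie outside $U$ or have $\zeta_j<-0.4$.

The event $U^1=U$ depends only on identification steps. By Theorem 2, summed over $U$, the two conditions above are likely to hold for $U^1$ itself.

On that event, the shifts (13) are below $0.1$, while all shifts are nonnegative. By (4), $T^1$ then omits at least $q/4$ blocks of $\mathcal H_1$, outside an event of vanishing probability. With (12), this gives
$$E(T^1)\ge q\tau\varepsilon\ge\tfrac43E(T^0).$$
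By (3), the residual increases. BSP stops and returns a vector supported on $T^0$, which does not contain $T$. $\blacksquare$

**Proof of Theorem 1(c):** If $T\subseteq T^0$, BSP returns $x$. Otherwise, two applications of (9) give $E(U^1)=O_P(\|x\|^2/d)$. With probability tending to one, this is smaller than $\min_{j\in T}a_j^2$, so $T\subseteq U^1$. Lemma 4 then gives $T\subseteq T^1$ with probability tending to one. $\blacksquare$

## 5. CONSEQUENCES AND LIMITATIONS

**A) More measurements can hurt.** Take $K$, $M$ and the signals of Theorem 1(b), and put $m_1=\lceil200K\sqrt\ell\rceil$. Draw one Gaussian matrix with $2Kd+m_1$ rows. With limiting probability at least $1-Ce^{-cK}-10e^{-K}$, all three of the following occur:

- BSP recovers $x$ from the first $2Kd-m_1$ measurements.
- BSP fails with the first $2Kd$ measurements.
- BSP recovers $x$ from all the measurements.

This cannot happen for $l_2/l_1$ minimization, where a new measurement only shrinks the feasible set. The success of BSP is therefore not always described by a single critical value.

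**B) Comparison with RIP bounds.** For long blocks and $M\ge3K$, the best rescaling of a Gaussian matrix has limiting block RIP constant $2s/(1+s^2)$ at order $3K$, where $s=\sqrt{3Kd/L}<1$. The condition of [1] then requires about $423Kd$ measurements. Even the SP constant of [5] would require about $45Kd$. Those guarantees cover all signals at once. For a signal fixed in advance, Theorem 1 gives the leading term $2Kd$, and it gives the exact order of the excess when $K$ and $M/K$ are large.

**C) Limitations.** We give no rate of convergence in $d$, so the theorems make no prediction for the short blocks tested in [1]. The constants in parts (a) and (b) do not match. Part (b) uses the stopping rule of [1]. For $m<0$, nothing is claimed about inadmissible signals. The results describe BSP itself, and other methods can use fewer measurements for long blocks [10].

## 6. CONCLUSION

For Gaussian measurements and $d\to\infty$, with $K$ and $M/K$ fixed and large, BSP has a failure window around $L=2Kd$ of width $\Theta(K\sqrt{\log(eM/K)})$. At fixed distances above the window, it recovers any given signal with high probability. At fixed distances below it, the same holds for signals of dynamic range $o(d^{3/2})$. The width comes from the asymptotic independence of each pruning noise from all other selections. The exact constant, and the block length at which the window appears, remain open.

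## APPENDIX A. PROOFS OF LEMMAS 1 AND 2

For Lemma 1, write
$$k=\sum_{j\in T}\ \sum_{i:\,j\notin I_i}\frac{a_j^2}{E(I_i)}.$$
For fixed $j$, the inner terms are at most one, and each is at least twice the previous one. Their sum is less than two, so $k<2K$. Similar counts appear in [4] and [19].

For Lemma 2, invariance follows by rotating $A$ on the right. The squared norm has the law of $z^\top\Sigma^{-1}z$, where $z$ is standard Gaussian in dimension $\min(k_1,k_2)$ and $\Sigma$ is an independent Wishart matrix with $\max(k_1,k_2)$ degrees of freedom. The ratio $\|z\|^2/(z^\top\Sigma^{-1}z)$ has the law $\chi^2_{|k_1-k_2|+1}$ and is independent of $z$ [17, Theorem 3.2.12]. This gives the stated law.

Given $A$, the variable $\|A^\dagger w\|^2$ is a nonnegative Gaussian quadratic form with mean $\|A^\dagger\|_F^2$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/12$. Since it is $O_P(k_2)$, so is $\|A^\dagger\|_F^2$.

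## APPENDIX B. PROOF OF LEMMA 3

By (1), $r_S=\sqrt{E(S)}\,\rho$, where $\rho=(I-D_SD_S^\dagger)w_S$ and $\|\rho\|^2\sim\chi^2_{L-|S|d}$. This proves (3).

Given $D_S$ and the lead columns, the variables $\|D_j^{\circ\top}\hat r_S\|^2$, $j\notin S$, are independent with law $\chi^2_{d-1}$. This gives the limit law of $\xi_S$.

Finally, $c_j-a_jE(S)^{-1/2}w_S$ is independent of $(D_S,w_S)$, and it is centered Gaussian with covariance at most $I$. Hence
$$c_j^\top\hat r_S=a_jE(S)^{-1/2}\|\rho\|+O_P(1).$$
Squaring and dividing by $\sqrt{2d}$ gives $\nu_{S,j}+o_P(1+\nu_{S,j})$, which proves (2).

## APPENDIX C. PROOF OF LEMMA 4

Let $N$ be the projector onto $\ker D_U$, and put $p=Nx_U$. If $m\ge0$, then $p=0$. If $m<0$, the kernel is a uniform subspace of dimension $|m|$, so $\|p\|^2=O_P(\|x\|^2/d)$.

Suppose first that $T\not\subseteq U$. By Lemma 2, $Y_U$ converges in law to $\chi^2_{|m|+1}$. Also $\sqrt{Y_U}\,e_U$ is independent of $Y_U$ and has the law of $\sqrt n\,g/\|g\|$ for a standard Gaussian $g$. The central limit theorem for the block energies of $g$ gives the limit of $Z_U$.

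By (1),
$$\frac{D_U^\dagger y}{\sqrt{E(U)}}=\frac{x_U}{\sqrt{E(U)}}+e_U-v,\qquad v=\frac{p}{\sqrt{E(U)}}.$$
Admissibility gives $\|v\|^2=o_P(\sqrt d)$. Given $N$, the vector $e_U$ is isotropic in $\ker N$, so $\langle e_U[j],v[j]\rangle=O_P(\|v\|)$. The first coordinate of $e_U[j]-v[j]$ is $o_P(d^{1/4})$, and $a_j/\sqrt{E(U)}=O_P(\mu_{U,j}^{1/2}d^{1/4})$. Expanding the squared norm of block $j$ now gives (4).

Now suppose that $T\subseteq U$, so that $D_U^\dagger y=x_U-p$. For $m\ge0$ the claim is immediate. For $m<0$, put $a_*=\min_{j\in T}a_j$ and write $p=\beta x_U+p^\perp$. Here $\beta=\|p\|^2/\|x\|^2=O_P(1/d)$, and $p^\perp$ is isotropic in $x_U^\perp$.

Each lead coordinate of $p^\perp$ is $O_P(\|x\|/d)=o_P(a_*)$. The non-lead coordinates form an isotropic vector, so their block energies equal a common value $\gamma$ up to $O_P(\|x\|^2d^{-3/2})=o_P(a_*^2)$. Therefore
$$\|(D_U^\dagger y)[j]\|^2=\gamma+(1+o_P(1))\,a_j^2+o_P(a_*^2).$$
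With probability tending to one, every block of $T$ outranks every other block of $U$, so $T\subseteq\Lambda(U)$.
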